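# Optimistic Policy Iteration for Acyclic MDPs of Infinite Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Lubars, Winnicki, Livesay and Srikant proved that optimistic policy iteration (OPI) with updates along the whole trajectory converges on finite MDPs whose transient states are acyclic. Every discounted MDP becomes acyclic when the history is added to the state, but it also becomes infinitely deep. We determine exactly which regularly varying step sizes make OPI converge on all infinite trees. If the discount factor is below $1/2$, all of them do. Otherwise, the step size must depend on the visit count $n$ and equal $1/n$ up to a slowly varying factor. In every other case we construct a tree on which the iterates almost surely have no limit.

## 1 Introduction

Optimistic policy iteration simulates a greedy policy once, moves its value estimates toward the observed costs, and then recomputes the policy. Tsitsiklis [2] proved convergence when all states are updated equally often. Lubars et al. [1] treated the version that updates each state visited by the trajectory, assuming that the transient states form a finite acyclic graph. Their step sizes may be indexed by time or by visit counts, and the choice does not affect the conclusion.

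The acyclicity assumption is motivated in [1] by state augmentation: a state that records time or earlier visits cannot recur. In an infinite-horizon problem, such augmentation produces an infinite graph, and the backward induction of [1] has no base case. One might expect discounting to make the distant states harmless. This leads to our question: *is acyclicity enough, or does OPI need finite depth?*

### 1.1 Main Contributions and Related Work

We answer the question on trees, which arise when the state records the entire history. Let $\alpha$ be the discount factor.

- Acyclicity is not enough. For every $\alpha\ge 1/2$, OPI can fail with every deterministic step size allowed in [1]. It can also fail with the visit-count step sizes $n^{-\omega}$, $1/2<\omega<1$.
- Visit-count step sizes such as $1/n$, $10/n$, $(\log n)/n$ and $1/(n\log n)$ give convergence on every tree, for every $\alpha<1$.

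Earlier convergence theorems for trajectory updates concern finite MDPs. They require a feed-forward structure [1, 3], lookahead [4], or $\alpha<1/2$ [5]. The tree results in [6, 7, 8] fix a finite depth. Our case $\alpha<1/2$ is a short adaptation of the contraction idea of Delattre and Fournier [5], included to complete the classification. Our main convergence proof ends with the Bellman residual argument of [2]. The new part is controlling that residual when update rates are unequal and depend on the policy.

The observation that unequal update rates can mislead a greedy policy goes back to [9, Example 5.12]. Chen [10] obtains cycling from nonuniform starting probabilities in a three-state MDP. Oliviers and Vinnicombe [11] give a first-visit example for the mean dynamics, with starting distributions that depend on the estimates. These MDPs contain cycles. Ours has none, and every trajectory starts at the same state.

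## 2 Definitions and Assumptions

An MDP has finite action sets $\mathcal A(i)$, transition probabilities $P_{ij}(u)$, uniformly bounded costs $c(i,u)$ and a discount factor $\alpha\in(0,1)$.

**Assumption 1.** The states form a tree with root $o$, in which each state has a finite, nonempty set of children. For every $u\in\mathcal A(i)$, we have $P_{ij}(u)>0$ exactly when $j$ is a child of $i$. Trajectories start at $o$.

We call this a *tree MDP*. It satisfies the reachability, common support and acyclicity assumptions of [1], but has infinitely many states.

## 3 Reinforcement Learning Preliminaries

Let $J^\mu$ be the expected discounted cost of policy $\mu$, and let
$$(TJ)(i)=\min_{u}\Big[c(i,u)+\alpha\sum_jP_{ij}(u)J(j)\Big].$$
On bounded vectors, $T$ is a monotone contraction whose fixed point is the optimal value $J^*$. In particular, $h\le Th$ implies $h\le J^*$. If $\mu$ is greedy for $J$, then
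$$J^\mu-TJ=\alpha P_\mu(J^\mu-J)=\sum_{k\ge1}\alpha^kP_\mu^k(TJ-J).\tag{1}$$

We also use a standard consequence of summation by parts. Suppose that $z_{k+1}\le(1-\gamma_k)z_k+\gamma_kb_k+\xi_k$, where $\gamma_k\in[0,1]$ and $\sum\xi_k$ converges. With $\pi=\prod_{m\le k<n}(1-\gamma_k)$,
$$z_n\le \pi z_m+(1-\pi)\max_{m\le k<n}b_k+o(1)\tag{2}$$
as $m\to\infty$, uniformly in $n>m$.

## 4 The Algorithm

Start from a bounded deterministic vector $J_0$. At iteration $t$, let $\mu_t$ be greedy for $J_t$, with ties going to the lowest-numbered action. Simulate one trajectory under $\mu_t$. At each visited state $i$, compute the discounted cost $R_t(i)$ from $i$ onward, which we call the *return*, and set
$$J_{t+1}(i)=J_t(i)+\gamma_t(i)\big(R_t(i)-J_t(i)\big).$$
Other estimates are unchanged. Let $n_t(i)$ count the visits to $i$ before iteration $t$. The two rules of [1] are the *deterministic* rule $\gamma_t(i)=\beta(t)$ and the *state-dependent* rule $\gamma_t(i)=\beta(n_t(i))$.

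**Assumption 2.** The sequence $\beta(n)\in(0,1]$ is eventually nonincreasing, with $\sum\beta(n)=\infty$ and $\sum\beta(n)^2<\infty$. It is regularly varying: for some $\omega$, $\beta(\lfloor yn\rfloor)/\beta(n)\to y^{-\omega}$ for all $y>0$.

Necessarily $1/2\le\omega\le1$ and $\sqrt n\,\beta(n)\to0$. Put $a_n=(n+1)\beta(n)$. The uniform convergence theorem and Potter's bounds [12, Chapter 1] give the following facts. The limit in Assumption 2 is locally uniform in $y$. If $\omega<1$, then $a_n\to\infty$. If $\omega=1$, then $a_m/a_n\to1$ whenever $m/n$ stays bounded away from $0$ and $\infty$, and
$$\frac1n\sum_{m<n}\Big|\frac{a_m}{a_n}-1\Big|\to0.\tag{3}$$

## 5 Main Result

**Theorem 1.** *Fix $\alpha\in(0,1)$, a sequence $\beta$ satisfying Assumption 2, and one of the two rules.*

*(a) Suppose that $\alpha<1/2$, or that the rule is state-dependent and $\omega=1$. Then, for every tree MDP and bounded $J_0$, almost surely $J_t(i)\to J^*(i)$ at every state $i$. In particular, $\mu_t(i)$ is eventually optimal.*

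*(b) In every other case there are a tree MDP with nonnegative costs and a bounded $J_0$ such that, almost surely, $J_t(o)$ has no limit and $\mu_t(o)$ is suboptimal infinitely often.*

To see why $\omega=1$ is special, consider a child that receives a fraction $y$ of its parent's visits. Under the state-dependent rule, it forgets old returns at $y^{1-\omega}$ times its parent's rate. When $\omega<1$, its estimate can therefore be arbitrarily more outdated than its parent's.

## 6 Proof of the Main Result

For part (a), the key property of a tree is that each sample seen by a child is also seen by its parent. When $\omega=1$, this makes the Bellman residual asymptotically nonpositive. For part (b), we build a state that converts simultaneous jumps in its children's returns into a jump nearly $2\alpha$ times as large. We stack such states and start disturbances at ever greater depths.

**Lemma 1.** *Almost surely, for every $i$, $\liminf_t n_t(i)/t>0$ and*
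$$J^*(i)\le\liminf_tJ_t(i)\le\limsup_tJ_t(i)\le\limsup_tJ^{\mu_t}(i).$$

*Proof.* Each trajectory visits $i$ with conditional probability at least a positive constant depending on $i$. Martingale convergence gives the first claim and shows that the step sizes used at $i$ have infinite sum. Given a visit, the return is bounded and has mean $J^{\mu_t}(i)\ge J^*(i)$. Its weighted noise has a convergent sum, so (2) applies to $\pm J_t(i)$. ∎

### 6.1 Convergence for $\alpha<1/2$

Let $E=\sup_i\limsup_t(J^{\mu_t}-J^*)(i)$, which is finite. By Lemma 1, at each state $TJ_t\le J^*+\alpha E+o(1)$ and $J^{\mu_t}-J_t\le E+o(1)$. The first equality in (1) gives $E\le2\alpha E$. Hence $E=0$, and Lemma 1 gives convergence.

### 6.2 Convergence for state-dependent step sizes with $\omega=1$

Fix $i$ and number its visits $0,1,2,\dots$. Estimates in its subtree change only at these visits, so we may index quantities either by $t$ or by $n=n_t(i)$. Estimates are always read before the update, and we omit the index when it is clear.

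At visit $n$, let $u_n$ be the action, $c_n$ its cost, $j_n$ the next state and $R_n$ the return. Put $Y_n=c_n+\alpha J(j_n)$, whose conditional mean is $(TJ)(i)$. A bar denotes an average over the earlier visits to the state concerned. For a child $j$, put $y_j=n_t(j)/n$. Define
$$M(i)=\bar R,\qquad U=\bar c+\alpha\sum_jy_jJ(j),\qquad z(i)=U-J(i),\qquad g=U-(TJ)(i).$$
All these quantities are bounded uniformly over states and times.

**Lemma 2.** *Almost surely, $g_n\ge-O(n^{-1/3})$, and*
$$z_{n+1}=(1-\beta(n))z_n+\beta(n)\big[(1-1/a_n)g_n^++o(1)\big]+\xi_n,\tag{4}$$
*where $\sum\xi_n$ converges. Moreover,*
$$(J-M)(i)=-z(i)+\alpha\sum_jy_j(J-M)(j),\tag{5}$$
$$M(i)=\overline{TJ}(i)+\alpha\sum_jy_j(M-\bar J)(j)+o(1),\tag{6}$$
$$(1-1/a_n)(M-\bar J)(i)=(J-M)(i)/a_n+o(1).\tag{7}$$

*Proof.* By Azuma's inequality and Borel–Cantelli, $y_j=\frac1n\sum_{m<n}P_{ij}(u_m)+O(n^{-1/3})$. Up to this error, $U$ is an average of the quantities minimized in $(TJ)(i)$. This proves the bound on $g$.

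Suppose that $j_n$ has been visited $k$ times. Visit $n$ increases $nU$ by exactly $Y_n+a_k(R_n-Y_n)$. By Lemma 1, $a_k/a_n\to1$. Therefore
$$U_{n+1}=U_n+\frac{Y_n-U_n}{n+1}+\beta(n)\big(R_n-Y_n+o(1)\big).$$
Subtracting the update of $J(i)$ cancels $R_n$:
$$z_{n+1}=(1-\beta(n))z_n+\Big(\beta(n)-\frac1{n+1}\Big)(U_n-Y_n)+o(\beta(n)).$$
Here $U_n-Y_n$ is the sum of $g_n^+$, a bounded martingale difference and an $O(n^{-1/3})$ term. The martingale part has square-summable coefficients. The last term contributes $o(\beta(n))+O(n^{-4/3})$. This proves (4).

Every visit to a child comes from $i$, so $M(i)=\bar c+\alpha\sum_jy_jM(j)$, which gives (5). For the same reason, $\bar R-\bar Y=\alpha\sum_jy_j(M-\bar J)(j)$. The martingale strong law then gives (6).

Finally, write $J_{[m]}$ for the estimate of $i$ at visit $m$. Summation by parts and (3) give
$$J_{[n]}-\bar J=\frac1n\sum_{m<n}a_m(R_m-J_{[m]})=a_n\big(M-\bar J+o(1)\big).$$
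Rearranging yields (7). ∎

When $a_n\le1$, the forcing term in (4) is nonpositive. The next lemma reaches the same conclusion about $z$ without this restriction.

**Lemma 3.** *Almost surely, $\limsup_t z_t(i)\le0$ for every $i$.*

*Proof.* Fix a sample path on which Lemmas 1 and 2 hold at every state. Call a sequence of times $t_k\to\infty$ *fast* if $\liminf_k a_{t_k}>1$. We first prove the claim along fast sequences, if any exist.

For bounded $f$, let $\Lambda f$ be the supremum of $\limsup_k f_{t_k}$ over fast sequences. Fix $\varepsilon>0$ and let $n=n_{t_k}(i)$. For a visit numbered $m\in[\varepsilon n,n)$, both $m$ and the time of the visit are within a constant factor of $t_k$. Any choice of such visits, one for each $k$, thus gives another fast sequence. Letting $\varepsilon\to0$ shows that
$$\Lambda\bar f\le\Lambda f.\tag{8}$$

Along a fast sequence, eventually $a_m\ge1$ throughout $[\varepsilon n,n]$. The forcing term in (4) is then nonnegative, and $\prod_{\varepsilon n\le m<n}(1-\beta(m))\le\varepsilon+o(1)$. Applying (2) to $-z$ and letting $\varepsilon\to0$ gives $\Lambda(-z(i))\le0$.

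By (5), the finite number $d=\sup_i\Lambda(J-M)(i)$ now satisfies $d\le\alpha d$. Together with (7), this shows that at every state
$$\Lambda(J-M)\le0,\qquad \Lambda(M-\bar J)\le0.\tag{9}$$
Set $h(i)=\Lambda J(i)$. Equations (6), (8) and (9) give
$$h\le\Lambda M\le\Lambda(TJ)\le Th.$$
Hence $h\le J^*$, and then $\Lambda M\le J^*$. By Lemma 1, $\Lambda(M-J)\le0$. Substituting this and (9) into (5) gives $\Lambda z(i)\le0$.

Now fix $b>1$. We have shown that $z_m\le o(1)$ along the indices with $a_m\ge b$. At all other indices, the forcing term in (4) is at most $(1-1/b)\sup g^+$. Apply (2), starting just after the latest index with $a_m\ge b$, and note that $z_{m+1}-z_m\to0$. If there are only finitely many such indices, start from a large fixed index and use $\sum\beta(n)=\infty$. In both cases,
$$\limsup_n z_n\le(1-1/b)\sup g^+.$$
Let $b\downarrow1$. ∎

Since $TJ-J=z-g$, Lemmas 2 and 3 give $\limsup_t(TJ_t-J_t)\le0$ at every state. Each term of the series in (1) involves finitely many states, and its tail is uniformly small. Thus $\limsup_t(J^{\mu_t}-TJ_t)\le0$. By Lemma 1, the vector $h=\limsup_tJ_t$ satisfies $h\le Th$, so $h\le J^*$. The lower bound in Lemma 1 completes part (a).

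### 6.3 Nonconvergence in the remaining cases

Assume $\alpha\ge1/2$. Put $\nu=0$ for the deterministic rule and $\nu=\omega$ for the state-dependent rule. In both cases $\nu<1$.

#### 6.3.1 The tree

The root is a *switch* of depth $0$. A switch of depth $k$ has parameters $\eta=\eta_k\le2^{-k}/100$ and $K=K_k$. Its children are one switch of type $\mathsf T$, $K$ switches of type $\mathsf F$, $K$ switches of type $\mathsf G$, and a *tape* $\mathsf Z$. Its two actions have the following costs and transition probabilities, with probability divided equally within each type.

| Action | Cost | $\mathsf T$ | $\mathsf Z$ | all $\mathsf F$ | all $\mathsf G$ |
|---|---|---|---|---|---|
| 0 | $0$ | $2\eta$ | $2\eta$ | $1-5\eta$ | $\eta$ |
| 1 | $H_k-\alpha H_{k+1}$ | $\eta$ | $\eta$ | $\eta$ | $1-3\eta$ |

Here $H_0=1$ and $H_k=\alpha(2-21\eta_k/4)H_{k+1}$. Since $\alpha\ge1/2$, we have $H_k<2$ for all $k$.

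A tape at depth $k$ is specified by a binary word $w_1\dots w_D$ containing a zero and a *slip probability* $\iota\in(0,1/2]$. It has children $e_1,\dots,e_D$, each beginning an infinite path of zero cost. Action $m$ costs $H_kw_m$. It leads to $e_m$, except that with probability $\iota$ it slips to a uniformly chosen child. With $b=\min_{t<D}\beta(t)$, define $J_0(e_m)$ by
$$H_kw_m+\alpha(1-\iota)J_0(e_m)=-1-b(D-m)/D.$$

The greedy action minimizes the left side, evaluated at the current estimates. During the first $D$ iterations, a visit to $e_m$ raises this quantity above $-1$. So in that period, until it slips, the tape returns $H_kw_1,H_kw_2,\dots$ on successive visits. In the long run each $J_t(e_m)$ increases to $0$, and the tape's return becomes permanently $0$.

At switches and tapes of depth $k$, write $V=J/H_k$ and $\hat R=R/H_k$. Initialize $V=1$ at switches of type $\mathsf F$ and at the tapes of switches of type $\mathsf G$. All initial estimates not yet specified are $0$. Then $J_0$ is bounded and $V,\hat R\in[0,1]$ at all times. Also $J^*=0$, so action 1 is suboptimal at every switch.

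Let $\hat R'$ be the normalized return of the child reached, and let $\lambda=(2-21\eta/4)^{-1}\le3/5$. At a switch,
$$\hat R=\lambda\hat R'\ \text{ under action 0},\qquad 1-\hat R=\lambda(1-\hat R')\ \text{ under action 1}.\tag{10}$$
Let $V_{\mathsf F}$ and $V_{\mathsf G}$ denote averages over the children of those types. Action 1 is chosen exactly when
$$\Delta:=\eta\big(V_{\mathsf T}+V_{\mathsf Z}-\tfrac34\big)-(1-6\eta)(1-V_{\mathsf F})-(1-4\eta)V_{\mathsf G}>0.\tag{11}$$

#### 6.3.2 Passing a jump up one level

We first study a deterministic model of a switch, which Lemma 5 will derive from the algorithm. Each state has a *local time*, representing the sum of the step sizes it has used. Its estimate $V$ and mean normalized return $r$ are $[0,1]$-valued functions of local time, with $V'=r-V$ almost everywhere.

Let $s$ be the local time of the switch, and let $x(s)$ be the part spent on action 1, so $x(0)=0$ and $0\le x'\le1$. Child $j$ has local time
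$$\ell_j(s)=P_j(0)^{-\nu}\big[P_j(0)(s-x(s))+P_j(1)x(s)\big],\tag{12}$$
where $P_j(u)$ is the probability of moving to $j$ under action $u$. With each child evaluated at its own local time, we require almost everywhere that
$$\begin{aligned}
\Delta<0&\ \Longrightarrow\ x'=0,\quad r=\lambda\textstyle\sum_jP_j(0)r_j,\\
\Delta>0&\ \Longrightarrow\ x'=1,\quad 1-r=\lambda\textstyle\sum_jP_j(1)(1-r_j).
\end{aligned}\tag{13}$$
A *fluid solution* satisfies these conditions, has $V_{\mathsf Z}=r_{\mathsf Z}=0$, and has $V(0)\le3/5$ at the switch.

A state *rises at $\sigma$ with accuracy $\tau$* if $V\le2/3$ on $[0,\sigma]$, $V(\sigma)\le\tau$, and $r\ge1-\tau$ almost everywhere on $[\sigma+\tau,\sigma+1/\tau]$. It *falls at $\sigma$ with accuracy $\tau$* if $V(\sigma)\ge1-\tau$ and $r\le\tau$ almost everywhere on that interval.

**Lemma 4.** *Let $0<\tau\le1/10$. For all sufficiently small $\eta$, and then all sufficiently large $K$, there are $\tau'\in(0,1/10]$ and $0<s_+<s_-$ with the following property. Take any $\sigma\ge0$ and any fluid solution in which the children of types $\mathsf T,\mathsf G$ rise and those of type $\mathsf F$ fall, with accuracy $\tau'$, at local times $P_j(0)^{1-\nu}\sigma$. Then $\Delta<0$ on $[0,\sigma]$, and the switch rises at $\sigma+s_+$ and falls at $\sigma+s_-$ with accuracy $\tau$.*

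*Proof.* Put $\rho=(2\eta)^{1-\nu}$. Since $\ell_{\mathsf T}(s)\le\rho s$, we have $V_{\mathsf T}\le2/3$ on $[0,\sigma]$. So $\Delta<0$ and $x=0$ there. By (12), all children reach their jump times at $s=\sigma$. From now on, measure $s$, $x$ and every $\ell_j$ from that moment.

While $\ell_j\le1/\tau'$, a rising child's estimate is within $2\tau'$ of $1-e^{-\ell_j}$, and a falling child's is within $2\tau'$ of $e^{-\ell_j}$. On any fixed bounded interval, for small $\tau'$, we thus have $|\Delta-\Psi|\le6\tau'$, where
$$\Psi=\eta\big(\tfrac14-e^{-\ell_{\mathsf T}}\big)-(1-6\eta)(1-e^{-\ell_{\mathsf F}})-(1-4\eta)(1-e^{-\ell_{\mathsf G}}).$$

Put $\kappa=K^{\nu-1}$, which tends to $0$ as $K\to\infty$. For every $x$, we have $\ell'_{\mathsf T}\in[\rho/2,\rho]$ and $\ell'_{\mathsf F},\ell'_{\mathsf G}\in[\kappa/C,C\kappa]$, where $C$ depends only on $\eta$ and $\nu$. For large $K$, the following hold whatever $x$ is:

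- $\Psi(0)<0$, and $\Psi'\ge\eta\rho e^{-4}/2-2C\kappa>0$ on $[0,4/\rho]$.
- $\Psi\ge\eta(1/4-e^{-2})-2C\sqrt\kappa>0$ on $[4/\rho,\kappa^{-1/2}]$.
- For $s\ge\kappa^{-1/2}$, $\Psi'\le\eta\rho e^{-\rho s/2}-\frac{\kappa}{2C}e^{-C\kappa s}<0$, and $\Psi$ has a negative limit.

Consider the ideal problem in which $x'=0$ where $\Psi<0$ and $x'=1$ where $\Psi>0$. By these three facts it has a unique solution, which uses action 1 on a single interval $(s_+,s_-)$. Moreover,
$$(\log4)/\rho\le s_+\le4/\rho,\qquad s_-\ge\kappa^{-1/2}.$$
Take $\eta\le\tau/40$ small enough, and then $K$ large enough, that $s_+$ and $s_--s_+$ both exceed $2+1/\tau$.

Now let $\tau'\to0$. The functions $x$ are equicontinuous on $[0,s_-+1/\tau]$, and every limit point solves the ideal problem. Hence, for small $\tau'$ and every fluid solution under consideration, $\Delta$ has the ideal sign on this interval except within $\tau/4$ of $s_\pm$.

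For small $\tau'$ we also have $\tau'\le\ell_j\le1/\tau'$ throughout $[1,s_-+1/\tau]$. There, (13) gives $r\le3\eta+\tau'\le\tau/4$ where $\Delta<0$, and $1-r\le\tau/4$ where $\Delta>0$. Integrating $V'=r-V$ shows that $V(s_+)$ and $1-V(s_-)$ are at most $e^{-1/\tau}+\tau/2\le\tau$.

Finally, $r\le3/5$ from the original time $0$ until $\tau/4$ before the rise. So $V\le3/5+\tau/4\le2/3$ up to the rise. ∎

#### 6.3.3 Starting a jump at depth $L$

Let $\tau_0=1/10$ and $L\ge1$. Suppose that for each $k<L$, the tapes of the depth-$k$ switches are fixed and $(\tau_k,\eta_k,K_k,\tau_{k+1})$ are related as $(\tau,\eta,K,\tau')$ are in Lemma 4. Fix also $\eta_L\le\tau_L/40$.

The *truncated system* modifies the switches of depth $L$. Such a switch takes action 1 exactly when $V_{\mathsf Z}>3/4$. Its children of types $\mathsf T,\mathsf F,\mathsf G$ give normalized returns $0,0,1$, respectively. Its tape reads out a word without slipping. This word has the form $1\cdots100\cdots$ if the switch has type $\mathsf F$, and $0\cdots011\cdots$ otherwise.

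**Lemma 5.** *For each large $N$, one can choose $N'>N$ and the words so that the following holds with probability tending to $1$ as $N\to\infty$. During $[N,N']$, the estimate $J_t(o)$ in the truncated system takes a value below $1/5$ and a value above $4/5$.*

*Proof.* **Step 1: the system at rest.** Suppose first that the words never change letter. Eventually, each depth-$L$ switch takes action 1 if it has type $\mathsf F$, and action 0 otherwise. Its $V$ converges to within $3\eta_L$ of $1$ or $0$, respectively.

At shallower switches, $V_{\mathsf Z}\to0$. If the $\mathsf T$ child eventually takes action 0, then $\limsup V_{\mathsf T}\le3/5$ by (10), so eventually $\Delta<0$. By induction, all shallower switches eventually take action 0 and have $\limsup V\le3/5$.

Call these the *resting* actions, and let $q_i$ be the probability of visiting a switch or tape $i$ under them. They are used after an almost surely finite time, so
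$$n_t(i)=q_it+O_P(\sqrt t).\tag{14}$$

**Step 2: the schedule.** We assign each switch $i$ a time $p_i$ at which its children should jump. If $j$ is a child of $i$, set
$$p_j=p_i-s_\pm\,q_j^{\nu-1}\quad(\text{depth of }j<L),\qquad p_j=p_i-s_j\,q_{\mathsf Z}^{\nu-1}\quad(\text{depth of }j=L).$$
In the first formula, $s_\pm$ are the constants of Lemma 4 at the depth of $j$, with $s_-$ for type $\mathsf F$ and $s_+$ otherwise. In the second, $\mathsf Z$ is the tape of $j$, and $s_j$ is $\log(4/3)$ for type $\mathsf F$ and $\log4$ otherwise. Choose $p_o$ large enough that all these times are positive.

Let $\theta(t)=\sum_{N\le m<t}\beta(m)$. For a depth-$L$ switch $j$, let $t_j$ be the first time with $\theta(t)\ge p_j$. Its word changes letter after $\lfloor q_{\mathsf Z}t_j\rfloor$ letters. Let $N'$ be the first time with $\theta(t)\ge\Theta$, for a large constant $\Theta$. Define local times by
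$$\ell_i(t)=\sum_{N\le m<t}\gamma_m(i)\,\mathbf 1\{i\text{ is visited at iteration }m\}.\tag{15}$$

The intended local time of the change is $\sigma_{\mathsf Z}=q_{\mathsf Z}^{1-\nu}p_j$. Fix a small $\delta>0$ and temporarily impose a *guard*: the change is postponed while $\ell_{\mathsf Z}<\sigma_{\mathsf Z}-\delta$, and forced once $\ell_{\mathsf Z}\ge\sigma_{\mathsf Z}+\delta$. The guarded system agrees with that of Step 1 up to time $N$.

**Step 3: the fluid limit.** Uniformly on $[N,N']$, we have $\gamma_t(i)/\beta(t)\to q_i^{-\nu}$ in probability. For the deterministic rule this is immediate. For the other rule, $N\beta(N)\to\infty$ gives $N'-N=o(N)$. So $n_t(i)/t\to q_i$ by (14), whatever actions are taken after $N$, and regular variation applies.

Define $x_i$ and $W_i$ by multiplying the summands in (15) by the action and by the normalized return, respectively. The increments of $\ell_i,x_i,W_i,V_i$ are $O(\beta(t))$. Replacing transition indicators in (15) by their conditional probabilities introduces martingales of variance $O(\sum_{t\ge N}\beta(t)^2)$. By Doob's inequality and Step 1, there are events of probability tending to $1$ on which all these errors, and the errors in the initial conditions, tend uniformly to $0$.

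Take any sequence of sample paths from these events with $N\to\infty$. By Arzelà–Ascoli, a subsequence converges uniformly, as functions of $\theta$, to Lipschitz limits. These satisfy $\ell_o=\theta$, $dV_i=dW_i-V_i\,d\ell_i$ and, for a child $j$ of $i$,
$$d\ell_j=(q_j/q_i)^{-\nu}\big[P_{ij}(0)\,d(\ell_i-x_i)+P_{ij}(1)\,dx_i\big].\tag{16}$$
Each local time has derivative bounded below independently of $\Theta$. We can therefore choose $\Theta$ to cover all the intervals used below.

Put $r_i=dW_i/d\ell_i$. At depths below $L$ we have $q_j/q_i=P_{ij}(0)$, so (16) is (12). On a compact interval where $\Delta<0$, the approximating paths eventually use only action 0. Then (10) gives $dW_i=\lambda\sum_j(q_j/q_i)^\nu dW_j$, which yields the first line of (13). The second line follows in the same way. Thus the limit is a fluid solution at each such switch.

At a depth-$L$ switch $j$, the limit $V_{\mathsf Z}$ stays at $0$ or $1$ until the word changes. It then moves exponentially and crosses $3/4$ after $s_j$ units of the tape's local time. Until this crossing, $\ell_{\mathsf Z}=(q_{\mathsf Z}/q_j)^{1-\nu}\ell_j$. Hence $j$ changes action once, at local time $q_j^{1-\nu}p_i+O(\delta)$, where $i$ is its parent. It has $r\le3\eta_L$ under action 0 and $r\ge1-3\eta_L$ under action 1. For small $\delta$, it therefore falls or rises at $q_j^{1-\nu}p_i$, according to its type, with accuracy $\tau_L$.

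Apply Lemma 4 successively at depths $L-1,\dots,0$, with $\sigma=q_i^{1-\nu}p_i$ at switch $i$. The root both rises and falls with accuracy $1/10$. Since this holds for every subsequential limit, the lemma holds for the guarded system.

**Step 4: removing the guard.** Lemma 4 also gives $\Delta<0$ at each switch $i$ of depth below $L$, up to local time $q_i^{1-\nu}p_i$. Descending from the root and using (16), we see that this is the interval $0\le\theta\le p_i$.

Take $3\delta<\log(4/3)$, and let $\mathsf Z$ be the tape of a depth-$L$ switch $j$. In every limit, all ancestors of $\mathsf Z$ strictly prefer their resting actions until $\ell_{\mathsf Z}=\sigma_{\mathsf Z}+2\delta$. With probability tending to $1$, the guarded system therefore uses those actions until then. During this period, visits to $\mathsf Z$ can be coupled with independent Bernoulli$(q_{\mathsf Z})$ trials.

By (14), the count for these trials reaches $\lfloor q_{\mathsf Z}t_j\rfloor$ at time $t_j+O_P(\sqrt{t_j})$. Since $\sqrt t\,\beta(t)\to0$, the corresponding local time is $\sigma_{\mathsf Z}+o_P(1)$. There are finitely many tapes in the truncated system, so with probability tending to $1$ no guard ever acts. ∎

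#### 6.3.4 Completing the construction

Give the root's tape the word $0$, put $N'_0=1$, and choose $\eta_0,K_0,\tau_1$ by Lemma 4. For $L=1,2,\dots$, make the following choices in order.

1. Choose $\eta_L\le2^{-L}/(100N'_{L-1})$ small enough for Lemma 4 with accuracy $\tau_L$.
2. By Lemma 5, choose $N'_L>N_L>N'_{L-1}$ and words with success probability at least $1-2^{-L}$. Cut each word to length $N'_L$, append a zero, and use slip probability $2^{-L}/N'_L$.
3. Choose $K_L$ large enough for Lemma 4 and for property (P) below. Let Lemma 4 supply $\tau_{L+1}$.

**(P)** During the first $N'_L$ iterations, a depth-$L$ switch with $V_{\mathsf T}=0$ takes action 1 exactly when $V_{\mathsf Z}>3/4$.

Property (P) holds for large $K_L$ by (11). Indeed, in this period $1-V_{\mathsf F}$ and $V_{\mathsf G}$ lie in $[0,N'_L/K_L]$, while $V_{\mathsf Z}$ ranges over a finite set independent of $K_L$.

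Fix $L$ and consider two exceptional events during the first $N'_L$ iterations. The first is a slip at the tape of a depth-$L$ switch, which has probability at most $2^{-L}$. The second is that a switch deeper than $L$ moves to a child outside type $\mathsf F$ under action 0, or outside type $\mathsf G$ under action 1. Its probability is at most $N'_L\sum_{k>L}5\eta_k\le2^{-L}$.

Until one of these events occurs, the $\mathsf T$ and $\mathsf Z$ children of switches deeper than $L$ keep their initial estimates. By (P), those switches take action 1 exactly when they have type $\mathsf G$. By (10), depth-$(L+1)$ switches of types $\mathsf T,\mathsf F,\mathsf G$ then give normalized returns $0,0,1$. In particular, $V_{\mathsf T}$ stays $0$ at every depth-$L$ switch, so (P) applies there too. The algorithm thus coincides with the truncated system.

With probability at least $1-3\cdot2^{-L}$, therefore, $J_t(o)$ takes values below $1/5$ and above $4/5$ during $[N_L,N'_L]$. By Borel–Cantelli, this almost surely happens for all large $L$, so $J_t(o)$ has no limit. The root takes action 1 infinitely often, since otherwise (10) would give $\limsup_t J_t(o)\le3/5$. This proves part (b). ∎

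## 7 Extensions

### 7.1 MDPs with Cycles

Take a finite discounted MDP in which the possible successors of a state do not depend on the action, and fix an initial state. Its finite paths form a tree MDP. The optimal value of a path is that of its last state. Theorem 1(a) gives the following.

**Corollary 1.** *If OPI keeps one estimate per path and uses state-dependent step sizes with $\omega=1$, then each estimate converges almost surely to the optimal value of the path's last state. This holds for every $\alpha<1$, whatever cycles the original MDP has.*

### 7.2 Zero Initialization

The algorithm in [1] starts from $J_0=0$, whereas our counterexample prescribes $J_0$. If costs may be signed and depend on the successor, the distinction disappears under potential shaping [13]. Charge $c(i,u)+\alpha J_0(j)-J_0(i)$ for a move from $i$ to $j$. Started from zero, OPI then takes the same actions and produces the estimates $J_t-J_0$.

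## 8 Conclusions

Acyclicity alone does not make OPI converge. On infinite trees with $\alpha\ge1/2$, a regularly varying step size guarantees convergence exactly when it is indexed by visit counts and has $\omega=1$. Our counterexample uses branching that grows with depth, and we have not shown failure under bounded branching. We also leave open whether convergence for $\omega=1$ extends to alternating games, or to infinite acyclic graphs in which paths merge.
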